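# Bond Dimension Does Not Remove Traps from Sequential Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational quantum circuits are often hard to train because of poor local minima. Sequential circuits, which prepare matrix product states, are the leading candidate for an exception, and it has recently been argued that their energy landscapes have no poor minima. We ask whether a large bond dimension guarantees successful training for a fixed local Hamiltonian, and show that it does not. We give one gapped nearest-neighbour interaction, with a product ground state, on which gradient flow from Haar-random gates converges to a local minimum with extensive excess energy. The probability of escaping is exponentially small in the bond dimension. The obstruction is exhausted capacity: the excess energy of any locally optimal matrix product state is controlled by the number of bonds with little spare dimension, and in our example training never frees those bonds. For state learning the answer is the opposite. For every realizable target, every local minimum of the infidelity is global.

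## 1 Introduction

A basic problem in quantum machine learning is to find circuit families that gradient methods can train. Generic shallow circuits have many poor local minima [1]. Overparameterization removes them, but in general only with exponentially many parameters [2, 3].

*Sequential circuits* appear to avoid this dilemma. They pass a memory of dimension $D$ along a chain and prepare exactly the matrix product states (MPS) of bond dimension $D$ [4]. With local costs they have no barren plateaus [5, 6], and MPS have been optimized successfully for decades [7]. Zhang et al. [8] recently argued that poor local minima are absent as well. There is a natural reason to expect this: as $D$ grows, each term of a local Hamiltonian is influenced by arbitrarily many parameters.

This leaves a precise question, for which we know of neither a proof nor a counterexample.

> For a fixed local interaction, does gradient flow from random gates reach nearly the ground-state energy density once $D$ is large enough?

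A negative answer needs more than a badly chosen parameter point. The interaction must not depend on $D$, the trap must attract random initializations, and the trap should be a local minimum among states as well as among gates. We construct an example with all three properties.

**Contributions.**

- **Energy minimization fails at arbitrarily large bond dimension.** On an Ising-type chain, gradient flow converges to a poor local minimum with probability at least $1-ne^{-\Omega(D)}$ (Theorem 5.2).
- **Poor minima must exhaust the memory.** A locally optimal MPS with only $k$ nearly full bonds is within $6k$ of the best state of small bond dimension (Theorem 5.1). The example attains this bound up to a constant factor.
- **State learning has no traps.** This holds for every realizable target, with no condition on the gates (Theorem 4.1).

## 2 Related Work

**Trainability of quantum circuits.** Poor minima have been established for underparameterized circuits [1, 9], and training is NP-hard in general [10]. For MPS, global costs have barren plateaus and local costs do not [5, 6]. Our results show that for traps the comparison goes the other way.

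The closest work is [8], which studies the distribution of local-minimum energies reached by optimizing MPS. We do not dispute its findings for the Hamiltonians it examines. We show that concentration near the optimum cannot hold for all local Hamiltonians.

**Hardness of MPS optimization.** Metastability is familiar in numerical work [11]. Optimizing MPS is computationally hard for specially constructed instances [12, 13], whereas gapped chains admit a polynomial-time algorithm that is not a local search [14]. These results do not determine where gradient flow goes. Our Hamiltonian is computationally trivial, so the failure belongs to the training method.

**Landscapes of tensor networks.** Frandsen and Ge [15] exclude spurious minima for regularized Tucker decomposition. Furman et al. [16] treat real tree tensor networks with a realizable square loss. They prove that minimum-norm local minima are global, and that the minimum-norm condition cannot be dropped. We use two of their techniques: activating unused directions along a connected set of rank-deficient bonds, and using realizability to strip full-rank bonds. We also use the observation that nearby points of equal loss inherit local minimality, as in [17].

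## 3 Sequential Circuits

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 3.1 (Sequential circuit).** Fix a site dimension $q\ge2$, a bond dimension $D$, and gates $U_1,\dots,U_n\in \mathrm U(qD)$. A memory $\mathbb C^D$ starts in the state $|0\rangle$. Gate $j$ acts on the memory and on a fresh site $\mathbb C^q$ in state $|0\rangle$. It therefore defines an isometry

$$A_j v=\sum_{a=0}^{q-1}|a\rangle\otimes A_j^a v,\qquad A_j^a\in\mathbb C^{D\times D},\qquad \sum_a A_j^{a\dagger}A_j^a=I .$$

The output is

$$\psi(U)=\sum_{a_1,\dots,a_n}|a_1\cdots a_n\rangle\otimes A_n^{a_n}\cdots A_1^{a_1}|0\rangle .$$

When $q$ and $D$ are powers of two, this is the usual staircase of overlapping gates on qubits.

We regard the final memory as site $n+1$. *Bond $j$* separates sites $1,\dots,j$ from the rest, and $r_j(\psi)$ is the Schmidt rank across it. The set of outputs is [4]

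$$\mathcal M_D=\{\psi:\ \|\psi\|=1,\ r_j(\psi)\le D\text{ for }1\le j\le n\}.$$

We study two losses. *State learning* minimizes $1-|\langle\psi^*,\psi(U)\rangle|^2$ for a target $\psi^*$. *Energy minimization* minimizes $E=\langle\psi(U),H\psi(U)\rangle$. Gradient flow means

$$\dot U=-D\operatorname{grad}E(U)$$

for the Frobenius metric on $\mathrm U(qD)^n$. The factor $D$ only sets the unit of time.

Local minima need not be strict. A local minimum on $\mathcal M_D$ gives a local minimum in every continuous parameterization of $\mathcal M_D$.

## 4 State Learning is Free of Traps

**Theorem 4.1.** *Let $\psi^*\in\mathcal M_D$. Every local minimum of $U\mapsto 1-|\langle\psi^*,\psi(U)\rangle|^2$ on $\mathrm U(qD)^n$ has loss zero.*

The proof is in Appendix B. For unconstrained tensor networks, unused parameters can create spurious minima [16]. In a circuit they can be moved through a connected family without changing the state, and stationarity extends to that whole family.

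## 5 When Does Energy Minimization Get Stuck?

### 5.1 Poor Minima Exhaust the Memory

Spare bond dimension also helps with energies, because it lets the state be superposed with a locally better one.

**Theorem 5.1.** *Let $H=\sum_{j=1}^n h_j$, where $h_j$ is Hermitian, acts on sites $j,j+1$, and has $\|h_j\|\le1$. Let $\psi$ be a local minimum of the energy on $\mathcal M_D$. For $\chi\ge1$, let $E_\chi$ be the least energy of a state with all Schmidt ranks at most $\chi$, and let $k$ be the number of bonds with $r_j(\psi)>D-\chi$. Then*

$$E(\psi)\le E_\chi+6k .$$

The proof is in Appendix C. In particular, if $H$ has a product ground state, a local minimum with extensive excess energy must have full Schmidt rank on a constant fraction of the bonds. For such a minimum to attract gradient flow at large $D$, training must keep a very large memory fully occupied.

### 5.2 The Ising Example

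Let $\Pi_j=|0\rangle\langle0|$ on site $j$, and put

$$H=\sum_{j=m+1}^{n}\Pi_j-2\sum_{j=m+1}^{n-1}\Pi_j\Pi_{j+1}. \tag{1}$$

This is an Ising ferromagnet in a field, in which one spin value is $(q-1)$-fold degenerate. The first $m$ sites and the final memory are idle.

The spectrum consists of integers, so $H$ is gapped. A maximal run of $\ell$ zeros among the active sites contributes $2-\ell$. For $n\ge m+3$ the ground energy is therefore $-(n-m-2)$, and the all-zero product state attains it.

**Theorem 5.2.** *There are absolute constants $q_0,m_0,c>0$ with the following property. Let $q\ge q_0$, $D\ge1$, $m\ge\log_2D+m_0$ and $n\ge m+3$. Run gradient flow for (1) from independent Haar-random gates. With probability at least $1-ne^{-cqD}$:*

1. *$0\le E(t)\le ne^{-t}$ for all $t\ge0$, and the gates converge.*
2. *At all times and in the limit, each bond $m\le j\le n$ has $D$ squared Schmidt coefficients, all in $[\frac1{2D},\frac3{2D}]$.*
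3. *The limit is a local minimum both on $\mathrm U(qD)^n$ and on $\mathcal M_D$. Its energy exceeds the global minimum by $n-m-2$.*

The proof is in Appendix E. Two regimes are of particular interest, both with $q$ fixed and $m=\lceil\log_2D+m_0\rceil$.

- If $\log n\ll D\le 2^{o(n)}$, the excess energy per site tends to $1$ with probability tending to one. Since (1) is a sum of nearest-neighbour terms of norm at most one, Theorem 5.1 is tight up to a constant.
- If $n=m+3$ and $D\to\infty$, training fails on a single fixed three-site observable.

The mechanism is as follows. A random gate emits the letter $0$ with small probability from *every* memory state. Runs of zeros are then much rarer than isolated zeros, so the gradient suppresses the letter. The difficulty is to exclude that a few of the $D$ memory directions specialize during training and start a run. This needs operator-norm control at all times, while the natural stability estimates hold only in Frobenius norm. We pass from one to the other using concentration of measure and the freedom to change basis on each bond.

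## 6 Conclusion

Bond dimension alone does not make sequential circuits trainable. Their state-learning landscape has no traps, but a simple local energy traps gradient flow, and the bound on the escape probability shrinks as the circuit grows.

The example has limits. The site dimension is a large constant, so on qubits the Hamiltonian has constant range and the staircase has constant stride. The interaction is switched off on $O(\log D)$ qubits at each end. The trap lies in a degenerate energy level and is not a strict minimum. We do not know whether a generic perturbation of the Hamiltonian restores convergence at large $D$.

# Appendix

**Landscape results.** Appendix A fixes notation. Appendices B and C prove Theorems 4.1 and 5.1.

**Dynamics.** Appendix D collects facts about random gates, and Appendix E proves Theorem 5.2. These two can be read independently of the others.

## A Supports and Towers

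Let $\mathcal H_j$ be the space of site $j$. For a state $\psi$, let $\mathcal L_j$ and $\mathcal S_j$ be the spans of its left and right Schmidt vectors at bond $j$. We include the trivial bonds $0$ and $n+1$, so that $\mathcal L_0=\mathcal S_{n+1}=\mathbb C$ and $\mathcal S_0=\mathcal L_{n+1}=\mathbb C\psi$. These spaces are nested:

$$\mathcal L_j\subseteq\mathcal L_{j-1}\otimes\mathcal H_j,\qquad \mathcal S_{j-1}\subseteq\mathcal H_j\otimes\mathcal S_j .$$

A *tower* is a sequence of subspaces $\mathcal R_{j-1}\subseteq\mathcal H_j\otimes\mathcal R_j$ with $\mathcal R_{n+1}=\mathbb C$, $\dim\mathcal R_j=D$ for $1\le j\le n$, and $\dim\mathcal R_0=1$.

Gates determine a tower. Put $J_n=I$ and $J_{j-1}=(I\otimes J_j)A_j$, with $A_1$ restricted to $\mathbb C|0\rangle$, and let $\mathcal R_j=\operatorname{im}J_j$. Then $\mathcal R_0=\mathbb C\psi(U)$.

Conversely, orthonormal bases $J_j$ of a tower give isometries $A_j=(I\otimes J_j)^\dagger J_{j-1}$, which extend to gates. Bases and extensions can be chosen continuously near any given choice. Hence nearby towers come from nearby gates.

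**Lemma A.1.** *For $\psi\in\mathcal M_D$, the towers with $\mathcal R_0=\mathbb C\psi$ form a connected real-analytic manifold $\mathcal F_\psi$.*

*Proof.* These are exactly the towers with $\mathcal R_j\supseteq\mathcal S_j$ for all $j$. They are built from right to left. Given $\mathcal R_j$, choose any $\mathcal R_{j-1}$ of the required dimension between $\mathcal S_{j-1}$ and $\mathcal H_j\otimes\mathcal R_j$. This presents $\mathcal F_\psi$ as an iterated bundle of nonempty complex Grassmannians. ∎

## B No Traps in State Learning

*Proof of Theorem 4.1.* Let $U$ be a local maximum of the fidelity and let $\psi=\psi(U)$. The fidelity is real-analytic and not identically zero on a connected manifold, so it cannot vanish on an open set. Hence $\gamma=\langle\psi,\psi^*\rangle\ne0$. Put $\xi=\psi^*-\gamma\psi$, which is orthogonal to $\psi$. We show that $\xi=0$.

**Stationarity.** The variations $\delta A_j$ with $A_j^\dagger\delta A_j=0$ form a complex vector space of tangent directions. By the Schmidt decomposition at bond $j-1$, the resulting variations of $\psi$ fill

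$$\mathcal L_{j-1}\otimes\big((\mathcal H_j\otimes\mathcal R_j)\ominus\mathcal R_{j-1}\big).$$

This space is orthogonal to $\psi$. Stationarity and $\gamma\neq0$ make it orthogonal to $\psi^*$, and hence to $\xi$. For $j=n+1$ the space is zero. Starting from $\xi\perp\mathcal L_0\otimes\mathcal R_0$ and using the nesting of the $\mathcal L_j$, induction gives

$$\xi\perp\mathcal L_{j-1}\otimes\mathcal H_j\otimes\mathcal R_j\qquad(1\le j\le n+1). \tag{2}$$

Nearby towers in $\mathcal F_\psi$ come from nearby gates with the same fidelity. Those gates are also local maxima, so (2) holds on an open subset of $\mathcal F_\psi$. The squared norm of the projection of $\xi$ onto the space in (2) is analytic in the tower. By Lemma A.1, (2) holds on all of $\mathcal F_\psi$.

**Unused directions.** Call bond $j$ *full* if $\dim\mathcal S_j=\dim\mathcal R_j$. Bonds $0$ and $n+1$ are full. Let $i<k$ be consecutive full bonds, and take any $s\in\mathcal S_k$ and $x_j\in\mathcal H_j$ for $i<j\le k$.

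Every bond strictly between $i$ and $k$ has a spare dimension. Building from right to left, we can therefore choose a tower in $\mathcal F_\psi$ with

$$x_{j+1}\otimes\cdots\otimes x_k\otimes s\in\mathcal R_j\qquad(i<j<k).$$

Apply (2) with $j=i+1$ and take linear spans. This gives

$$\xi\perp\mathcal L_i\otimes\mathcal H_{i+1}\otimes\cdots\otimes\mathcal H_k\otimes\mathcal S_k. \tag{3}$$

**Stripping.** We show by induction over the full bonds $i\le n$ that the left Schmidt vectors of $\psi^*$ at bond $i$ lie in $\mathcal L_i$. This is trivial for $i=0$.

Assume it for $i$, let $k$ be the next full bond, and let $P_k$ project onto $\mathcal S_k$. Then $(I\otimes P_k)\xi$ is the orthogonal projection of $\xi$ onto the space in (3), so it vanishes. Thus

$$(I\otimes P_k)\psi^*=\gamma\psi .$$

If $k\le n$, the left Schmidt space of $\psi^*$ at bond $k$ therefore contains $\mathcal L_k$. It has dimension at most $D=\dim\mathcal L_k$, so the two are equal and the induction continues. If $k=n+1$, the identity reads $\psi^*=\gamma\psi$. ∎

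## C The Energy of a Local Minimum

*Proof of Theorem 5.1.* Let $\psi_\chi$ attain $E_\chi$. Cut the chain at the $k$ bonds with $r_j(\psi)>D-\chi$. Consider one resulting segment $I=\{i+1,\dots,i'\}$. Write $H$ as $H_L+H_I+H_R$ plus $b_I\le2$ terms crossing the ends of $I$.

The reduced states of $\psi$ on the left and right of $I$ are supported on $\mathcal L_i$ and $\mathcal S_{i'}$. So there are unit vectors $l\in\mathcal L_i$ and $s\in\mathcal S_{i'}$ with

$$\langle H_L\rangle_l\le\langle H_L\rangle_\psi,\qquad \langle H_R\rangle_s\le\langle H_R\rangle_\psi .$$

Measure $\psi_\chi$ outside $I$ in the computational basis. This does not increase Schmidt ranks. Some outcome leaves a state $g$ on $I$ with ranks at most $\chi$ and $\langle H_I\rangle_g\le\langle H_I\rangle_{\psi_\chi}$.

Put $\phi=l\otimes g\otimes s$. Every unit vector in $\operatorname{span}\{\psi,\phi\}$ belongs to $\mathcal M_D$:

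- At bonds $j\le i$, its left Schmidt vectors lie in $\mathcal L_j$.
- At bonds $j\ge i'$, its right Schmidt vectors lie in $\mathcal S_j$.
- At the bonds in between, its rank is at most $r_j(\psi)+\chi\le D$.

A local minimum of a Rayleigh quotient on a subspace is a global minimum there, so $E(\psi)\le E(\phi)$. Cancelling the left and right contributions gives

$$\langle H_I\rangle_\psi\le\langle H_I\rangle_{\psi_\chi}+2b_I .$$

Sum over segments, using $\sum_Ib_I=2k$. The $k$ cut terms contribute at most another $2k$ to $E(\psi)-E_\chi$. ∎

## D Random Gates

Below, $C$ and $c$ are positive absolute constants that may change from line to line. For a family $A=(A^a)_a$ of $D\times D$ matrices, viewed also as a $qD\times D$ matrix, define

$$\Phi_A(Z)=\sum_aA^aZA^{a\dagger},\qquad \mu(A)=\Big(\sum_a\|A^a\|^2\Big)^{1/2},\qquad \lambda(A)=\sup_{\operatorname{tr}Z=0,\ \|Z\|_F\le1}\|\Phi_A(Z)\|_F .$$

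Note that $\mu(A)\le\|A\|_F\le\sqrt D\,\mu(A)$. The Cauchy–Schwarz inequality gives

$$\|(\Phi_A-\Phi_{A'})(Z)\|_F\le(\mu(A)+\mu(A'))\min\big\{\mu(A-A')\|Z\|_F,\ \|A-A'\|_F\|Z\|\big\}, \tag{4}$$

and the same bound holds for the adjoints $\Phi^*_A(Z)=\sum_aA^{a\dagger}ZA^a$.

Write $Z^\circ$ for the traceless part of $Z$. If $A$ is an isometry, then $\Phi_A$ preserves traces, $\Phi_A^*(I)=I$, and $\|\Phi_A^*(Z)\|\le\|Z\|$. By duality, $\|\Phi_A^*(Z)^\circ\|_F\le\lambda(A)\|Z\|_F$.

We use the following concentration inequality [18]. Equip $\mathrm U(N)^n$ with Haar measure and the metric $(\sum_j\|U_j-U_j'\|_F^2)^{1/2}$. Then every $1$-Lipschitz function satisfies $\Pr(|f-\mathbb Ef|\ge r)\le2e^{-cNr^2}$. Applying this to the distance from a set shows that any two sets $S,S'\subseteq\mathrm U(qD)^n$ at distance at least $r$ satisfy

$$\min\{\Pr S,\Pr S'\}\le2e^{-cqDr^2}. \tag{5}$$

**Lemma D.1.** *There is an absolute constant $\kappa$ with the following property. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for $q$ large enough in terms of $\delta$ and for every $D$, a Haar-random gate satisfies*

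$$\mu(A)\le\kappa,\qquad\|A^0\|\le\delta,\qquad\lambda(A)\le\tfrac18 \tag{6}$$

*with probability at least $1-2e^{-c_\delta qD}$.*

*Proof.* Write $A=G(G^\dagger G)^{-1/2}$, where $G$ is $qD\times D$ with independent complex Gaussian entries of variance $1/(qD)$. Standard Gaussian estimates [19, Ch. 4] give

$$\mathbb E\|G^\dagger G-I\|\le C/\sqrt q,\qquad \mathbb E\|G^a\|^{2D}\le(C/q)^D .$$

We next bound $\Phi_G-\mathbb E\Phi_G$ by a decoupling and moment argument, following Pisier [20, §16]. As an operator on matrices with the Frobenius norm, $\Phi_G=\sum_aG^a\otimes\overline{G^a}$. Let $G'$ be an independent copy of $G$ and put $\Xi=\sum_aG^a\otimes\overline{G'^a}$. Jensen's inequality and the change of variables $(G\pm G')/\sqrt2$ give

$$\mathbb E\|\Phi_G-\mathbb E\Phi_G\|\le\mathbb E\|\Phi_G-\Phi_{G'}\|\le2\,\mathbb E\|\Xi\| .$$

For a word $w=(a_1,b_1,\dots,a_D,b_D)$, let

$$\nu_w=\mathbb E\operatorname{tr}(G^{a_1\dagger}G^{b_1}\cdots G^{a_D\dagger}G^{b_D}).$$

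By Wick's formula, $0\le\nu_w\le\nu_*$, where $\nu_*\le D(C/q)^D$ is the value on a constant word. Since $\sum_aG^a$ has the law of $\sqrt q\,G^0$, we also have $\sum_w\nu_w=q^D\nu_*$. Therefore

$$\mathbb E\|\Xi\|^{2D}\le\mathbb E\operatorname{tr}(\Xi^\dagger\Xi)^D=\sum_w\nu_w^2\le q^D\nu_*^2,$$

and so $\mathbb E\|\Xi\|\le C/\sqrt q$. The map $\mathbb E\Phi_G$ vanishes on traceless matrices, so $\mathbb E\lambda(G)\le C/\sqrt q$.

Now $\mu(A-G)\le\mu(G)\|(G^\dagger G)^{-1/2}-I\|$. Markov's inequality and (4) show that, for an absolute $\kappa\geq 1$ and large $q$, the set

$$S=\{\mu(A)\le\kappa/2,\ \|A^0\|\le\delta/2,\ \lambda(A)\le1/16\}$$

has probability at least $1/2$. By (4), every gate within distance $\min\{\delta/2,1/(32\kappa)\}$ of $S$ satisfies (6). Apply (5), whose right side is below $1/2$ for large $q$. ∎

## E Gradient Flow is Trapped

We first write the flow in terms of two families of matrices, which describe the past and the future of each gate. We then clip these matrices in operator norm. The clipped flow is trapped (Section E.2) and is Lipschitz in its initialization (Section E.3). Finally, we show that with high probability the clipping never acts (Section E.4).

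We fix a small absolute constant $\delta\in(0,1/2)$ and take $m_0=\log_2(1/\delta)$. The constants $C$ below do not depend on $\delta$. The constant $q_0$ is chosen last.

### E.1 The Equations of Motion

Write $\Phi_j=\Phi_{A_j}$. The memory states are $\rho_0=|0\rangle\langle0|$ and $\rho_j=\Phi_j(\rho_{j-1})$. The later gates act isometrically on the memory, so the eigenvalues of $\rho_j$ are the squared Schmidt coefficients at bond $j$.

Put $B_j=A_j^0$ for $m<j\le n$, and $B_j=0$ for all other $j$. Then

$$E=\sum_j\operatorname{tr}(\rho_{j-1}Q_j),\qquad Q_j=B_j^\dagger(I-2B_{j+1}^\dagger B_{j+1})B_j .$$

In particular,

$$\max_j\|B_j\|^2\le\tfrac12\quad\Longrightarrow\quad0\le E\le\sum_j\|B_j\|^2. \tag{7}$$

Let $V_n=0$ and $V_{j-1}=Q_j+\Phi_j^*(V_j)$. Gate $j$ enters the energy through $\operatorname{tr}(\rho_jV_j)$, $Q_j$ and $Q_{j-1}$. Differentiating gives $D\,dE=2\operatorname{Re}\sum_j\operatorname{tr}(\Gamma_j^\dagger\,dA_j)$, where

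$$\Gamma_j^a=DV_jA_j^a\rho_{j-1}+\mathbf 1_{a=0}\,D\big[(I-2B_{j+1}^\dagger B_{j+1})B_j\rho_{j-1}-2B_jB_{j-1}\rho_{j-2}B_{j-1}^\dagger\big].$$

Gradient flow is therefore

$$\dot U_j=-(\Gamma_jA_j^\dagger-A_j\Gamma_j^\dagger)U_j,\qquad\text{so that}\qquad \dot A_j=-\Gamma_j+A_j\Gamma_j^\dagger A_j. \tag{8}$$

These equations do not change if $V_j$ is replaced by $V_j^\circ$. We make this replacement.

Set

$$\tau=e^{-t/2},\qquad b_j=\max\{1,2^{m-j}\},\qquad\beta_j=b_{j-1}/b_j\in\{1,2\}.$$

The weights $b_j$ absorb the effect of the pure initial memory. For a map $\mathcal P$ on traceless Hermitian matrices, consider the recursions

$$\begin{aligned}
X_0&=(D\rho_0-I)/b_0,\qquad T_j=I/b_j+\beta_j\mathcal PX_{j-1},\qquad X_j=\Phi_j(T_j)-I/b_j,\\
Y_n&=0,\qquad Y_{j-1}=\big(Q_j/\tau+\beta_j\Phi_j^*(\mathcal PY_j)\big)^\circ,\\
K_j&=(I-2B_{j+1}^\dagger B_{j+1})B_jT_j-2B_jB_{j-1}T_{j-1}B_{j-1}^\dagger,\\
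\Gamma_j^a&=\tau(\mathcal PY_j)A_j^aT_j+\mathbf 1_{a=0}K_j .
\end{aligned} \tag{9}$$

All $X_j$ and $Y_j$ are traceless and Hermitian. If $\mathcal P$ is the identity, induction gives

$$X_j=(D\rho_j-I)/b_j,\qquad T_j=D\rho_{j-1}/b_j,\qquad Y_j=b_jV_j^\circ/\tau .$$

Here we use that $b_{j-1}=b_j=1$ whenever $B_j\ne0$. In this case (8) and (9) are exactly gradient flow.

From now on, $\mathcal P$ is the Frobenius projection onto the convex set of traceless Hermitian matrices with operator norm at most $\delta$. It is $1$-Lipschitz in Frobenius norm and commutes with unitary conjugation. We call (8) and (9) with this $\mathcal P$ the *clipped flow*. Its vector field is locally Lipschitz and tangent to a compact manifold, so solutions are unique and exist for all time.

By the choice of $m_0$, we have $\|X_0\|\le\delta$. Also $\|T_j\|\le2$ for all $j$, and $\|T_j-I\|\le\delta$ for $j>m$.

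Let $\Omega$ be the set of initializations in which every gate satisfies (6).

### E.2 The Clipped Flow Stays Near Its Initialization

**Lemma E.1.** *If $\delta$ is small enough, every clipped trajectory from $\Omega$ satisfies, for all $j$ and $t$,*

$$\|B_j\|\le\delta\tau,\qquad\mu(A_j)\le2\kappa,\qquad\lambda(A_j)\le\tfrac14,\qquad\mu(\dot A_j)+\|\Gamma_j\|\le C\tau .$$

*Proof.* Put

$$M_j=\Gamma_j^\dagger A_j=\tau T_j\Phi_j^*(\mathcal PY_j)+K_j^\dagger B_j .$$

As long as all $\|B_j\|\le2\delta$, (9) gives

$$\|K_j-B_j\|\le C\delta\|B_j\|,\qquad\|M_j\|\le2\delta\tau+C\|B_j\|^2 .$$

Hence $\|\dot B_j+B_j\|\le C\delta\|B_j\|$. If $C\delta\le1/2$, Grönwall's inequality applied to $e^tB_j$ yields $\|B_j(t)\|\le\delta e^{-t/2}$. So the value $2\delta$ is never reached, and these bounds hold for all time. In particular $\|M_j\|\le C\delta\tau$.

Every block with $a\ne0$ or $j\le m$ satisfies

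$$\|\dot A_j^a\|\le(2\delta\tau+\|M_j\|)\|A_j^a\|\le C\delta\tau\|A_j^a\| .$$

Since $\int_0^\infty\tau\,dt=2$, such a block moves by at most $C\delta\|A_j^a(0)\|$. The remaining blocks $B_j$ move by at most $2\delta$. Thus $\mu(A_j(t)-A_j(0))\le C\delta$. For small $\delta$, this and (4) give the bounds on $\mu$ and $\lambda$. The last bound follows from the same estimates and (9). ∎

### E.3 Dependence on the Initialization and on Time

**Lemma E.2.** *Let $F$ be one of $X_j,Y_j$ with $1\le j\le n$. For clipped trajectories $A,A'$ from $\Omega$, and times $t,t'\ge0$,*

$$\|F(t)-F'(t)\|_F\le C\Big(\sum_i\|A_i(0)-A_i'(0)\|_F^2\Big)^{1/2}, \tag{10}$$

$$\|F(t)-F(t')\|_F\le C\sqrt D\,\big|e^{-t/2}-e^{-t'/2}\big| . \tag{11}$$

*Proof.* Let $\Delta$ denote the difference between any two points on such trajectories, possibly at different times. Differences of clipped matrices are traceless, and $\beta_j\lambda(A_j)\le1/2$. So (4) and (9) give

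$$\begin{aligned}
\|\Delta X_j\|_F&\le\tfrac12\|\Delta X_{j-1}\|_F+C\|\Delta A_j\|_F,\\
\|\Delta Y_{j-1}\|_F&\le\tfrac12\|\Delta Y_j\|_F+C\|\Delta A_j\|_F+\|\Delta(Q_j/\tau)\|_F,
\end{aligned} \tag{12}$$

with $\Delta X_0=\Delta Y_n=0$.

**Two trajectories at the same time.** Put $z^2=\sum_j\|\Delta A_j\|_F^2$. The matrix $Q_j$ contains two factors $B_j$, each of norm at most $\delta\tau$. Hence

$$\|\Delta(Q_j/\tau)\|_F\le C(\|\Delta B_j\|_F+\|\Delta B_{j+1}\|_F).$$

Taking $\ell^2$ norms over $j$ in (12) gives

$$\sum_j\big(\|\Delta X_j\|_F^2+\|\Delta Y_j\|_F^2\big)\le Cz^2. \tag{13}$$

Let $e_j$ be the sum of the Frobenius norms of $\Delta A_i,\Delta X_i,\Delta Y_i$ over $|i-j|\le2$. Then $\sum_je_j^2\le Cz^2$.

Expand the differences of the products in (9) one factor at a time. Each term of $K_j$ contains $B_j$ exactly once. The terms in which $\Delta$ falls on that factor sum to $\Delta B_j$ up to a relative error $C\delta$. The other terms retain a factor of norm at most $\delta\tau$. Thus

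$$\|\Delta K_j-\Delta B_j\|_F\le C\delta\|\Delta B_j\|_F+C\tau e_j .$$

The remaining part of $\dot A_j$ is

$$Z_j=-\tau(I_q\otimes\mathcal PY_j)A_jT_j+A_jM_j .$$

We have $\|(I_q\otimes W)A_j\|_F\le\mu(A_j)\|W\|_F$ and $\|\Phi_j^*(W)\|_F\le\mu(A_j)^2\|W\|_F$ for any $W$. Together with (4) and $\|K_j\|,\|B_j\|,\|M_j\|\le C\tau$, these give

$$\|\Delta M_j\|_F\le C\tau e_j,\qquad\|\Delta Z_j\|_F\le C\tau e_j .$$

The term $K_j$ acts only on the block $B_j$, with a minus sign. Consequently

$$\frac12\frac{d}{dt}z^2\le-(1-C\delta)\sum_j\|\Delta B_j\|_F^2+C\tau z^2\le C\tau z^2$$

for small $\delta$. Since $\tau$ is integrable, $z(t)\le Cz(0)$. With (13), this proves (10).

**One trajectory at two times.** Lemma E.1 gives $\|\dot A_j\|_F\le C\sqrt D\,\tau$ and $\|Q_j\|+\|\dot Q_j\|\le C\tau^2$. Hence $\|\frac d{dt}(Q_j/\tau)\|_F\le C\sqrt D\,\tau$. Since $|\dot\tau|=\tau/2$, the inhomogeneous terms in (12) are at most $C\sqrt D\,|\Delta\tau|$. Taking the maximum over $j$ proves (11). ∎

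### E.4 The Clipping Never Acts

The value of $\delta$ is now fixed.

**Lemma E.3.** *For large enough $q$ and each $F$ as in Lemma E.2,*

$$\Pr\Big(\Omega\cap\big\{\sup_{t\geq 0}\|F(t)\|>\delta\big\}\Big)\le e^{-cqD}.$$

*Proof.* Suppose $F$ lives on bond $j$. For $g\in\mathrm U(D)$, replace $A_j^a$ by $gA_j^a$ and, if $j<n$, replace $A_{j+1}^a$ by $A_{j+1}^ag^\dagger$. This change of basis preserves the law of the initial isometries and the set $\Omega$. It commutes with the clipped flow and sends $F(t)$ to $gF(t)g^\dagger$.

Fix $t$ and unit vectors $u,v\in\mathbb C^D$, and put

$$f=\langle u,F(t)u\rangle-\langle v,F(t)v\rangle .$$

Some unitary $g$ exchanges the lines spanned by $u$ and $v$, and so sends $f$ to $-f$. The two sets

$$S_\pm=\Omega\cap\{\pm f\ge\delta/4\}$$

therefore have equal probability. By (10), they are at distance at least $\delta/C$. Hence (5) gives

$$\Pr S_+\le2e^{-cqD\delta^2}. \tag{14}$$

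Take a $\frac18$-net of the unit sphere of $\mathbb C^D$ with at most $17^{2D}$ points. Because $F(t)$ is traceless and Hermitian,

$$\|F(t)\|\le\lambda_{\max}(F(t))-\lambda_{\min}(F(t))=\max_{u,v}f .$$

Moving $u$ and $v$ to the net changes $f$ by at most $\|F(t)\|/2$. So some pair in the net has $f\ge\|F(t)\|/2$.

By (11), there is a deterministic set of at most $C\sqrt D/\delta$ times such that, on $\Omega$, every $F(t)$ is within $\delta/2$ of its value at one of them. Thus the event in the lemma implies $S_+$ for one of these times and one pair in the net. By (14), its probability is at most

$$\frac{C\sqrt D}{\delta}\,17^{4D}\,e^{-cqD\delta^2}.$$

Once $q$ exceeds an absolute constant, this is at most $e^{-c'qD}$ for all $D\ge1$. ∎

### E.5 Main Theorem

*Proof of Theorem 5.2.* Apply Lemma D.1 to the $n$ gates and Lemma E.3 to the $2n$ matrices $X_j,Y_j$. After adjusting $c$ and $q_0$, the following holds with probability at least $1-ne^{-cqD}$: the initialization lies in $\Omega$, and $\|X_j(t)\|,\|Y_j(t)\|\le\delta$ for all $1\le j\le n$ and $t\ge0$.

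On this event, $\mathcal P$ fixes every matrix to which it is applied. The clipped trajectory then solves the gradient flow equation, and by uniqueness it is the gradient flow.

By Lemma E.1, $\|B_j\|\le\delta e^{-t/2}$, so (7) gives $0\le E(t)\le ne^{-t}$. Also $\|\dot U_j\|\le2\|\Gamma_j\|\le Ce^{-t/2}$, so the gates converge. This proves (1).

For $j\ge m$ we have $X_j=D\rho_j-I$. The bound $\|X_j\|\le\delta<1/2$ proves (2).

Let $\psi$ be the limiting state. In the limit all $B_j$ vanish, so $E(\psi)=0$ and $\Pi_j\psi=0$ for $m<j\le n$. Take $\psi'\in\mathcal M_D$ close to $\psi$, and any gates preparing it. Schmidt coefficients depend continuously on the state, so $\rho'_{j-1}\succeq I/(4D)$ for $m<j\le n$. Therefore

$$\frac{\|B_j'\|^2}{4D}\le\operatorname{tr}(B_j'\rho'_{j-1}B_j'^\dagger)=\|\Pi_j\psi'\|^2\le\|\psi'-\psi\|^2 .$$

For $\psi'$ close enough to $\psi$, (7) gives $E(\psi')\ge0=E(\psi)$. Thus $\psi$ is a local minimum on $\mathcal M_D$, and by continuity the limiting gates are a local minimum on $\mathrm U(qD)^n$. The all-zero product state lies in $\mathcal M_D$ and has the ground energy $-(n-m-2)$. This proves (3). ∎
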